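# Adaptation in additive continuum-armed bandits: Optimal regret frontier and a blessing of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptation to unknown smoothness in stochastic continuum-armed bandits whose mean reward is a sum of $s$ univariate Hölder functions of $d$ coordinates. Adaptation is known to be impossible when $s$ is small. We show that it becomes free when $s$ is large, with no additional assumption on the reward. For every $s\le T$, where $T$ is the number of rounds, we determine all admissible regret rates up to logarithmic factors of $T$. One algorithm is minimax over a whole smoothness range $[\beta,\alpha]$ as soon as $s\ge T^{(\alpha-\beta)/((2\alpha+1)(2\beta+1))}$, and for $\beta\ge1/4$ this threshold is sharp. The algorithm does not know $s$, and its regret does not depend on $d$.

The upper bounds follow from a general oracle inequality. It also gives the minimax regret and the cost of adaptation for components of unequal smoothness and size. In particular, weak $\ell_q$ sparsity leads to a new rate, which is slower than the univariate rate for every $q>0$.

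*Key words and phrases.* Adaptivity, additive model, admissibility, bandits, compound decision, model selection, oracle inequality, regret.

## 1. Introduction

The smoothness of a regression function can be learned from the data at little or no cost. For continuum-armed bandits the situation is different. Locatelli and Carpentier (2018) proved that no algorithm attains the minimax regret at two smoothness levels at once, and Hadiji (2019) computed the polynomial cost that must be paid. Subsequent work on structured rewards has therefore obtained adaptivity by restricting the function class, most often through self-similarity.

This paper shows that in additive models the number of components can take the place of such restrictions.

### 1.1. *Additive continuum-armed bandits*

In round $t=1,\dots,T$, an algorithm $\mathcal A$ chooses $X_t\in[0,1]^d$ and observes
$$Y_t=f(X_t)+\xi_t,\qquad f(x)=\sum_{j=1}^d f_j(x^{(j)}).$$
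Its regret is $R_T(\mathcal A;f)=\mathbb E\sum_{t\le T}\{\max f-f(X_t)\}$.

Cai and Pu (2022) studied the case in which $s$ components are $\beta$-Hölder and the others vanish. For $s$ below a small power of $T$, they showed that the minimax regret is $sT^{(\beta+1)/(2\beta+1)}$ up to logarithms, whatever the value of $d$. They also proved that adaptation between two smoothness levels $\beta<\alpha$ is impossible, and they restored it under self-similarity. Their impossibility theorem assumes $s<s_*^{1/8}/\ln T$, where
$$s_*=s_*(\beta,\alpha)=T^{\frac{\alpha}{2\alpha+1}-\frac{\beta}{2\beta+1}}. \tag{1}$$

This assumption may look technical, since the problem resembles $s$ separate univariate bandits, none of which admits adaptation. We show that a restriction of this kind is necessary and that $s_*$ is the true threshold.

### 1.2. *Main results and our contribution*

For $1\le s\le d\wedge T$ and $\sqrt T\le r\le T$, put
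$$\rho(s,\beta)=sT\max\Big\{T^{-\frac{\beta}{2\beta+1}},\ (s/T)^{\beta\wedge1}\Big\},$$
$$\psi_r(s,\beta)=\max\Big\{sr,\ \rho(s,\beta),\ sT(sr)^{-\frac{\beta}{\beta+1}}\Big\}. \tag{2}$$
The benchmark $\rho$ is the minimax regret when $\beta$ is known. Its second term matters only for large $s$.

Our main result is that, for each $s$, the curves $\beta\mapsto\psi_r(s,\beta)$ describe everything that can be achieved when $\beta$ is unknown. Each curve is attained by an algorithm that uses only $T$ and $r$, and the regret of every algorithm lies above one of them.

Paying the univariate cost of adaptation in each component would give $sTr^{-\beta/(\beta+1)}$ as the last term of (2). The true term is smaller by the factor $s^{\beta/(\beta+1)}$. As a result, adaptation over $[\beta,\alpha]$ is free once $s\ge s_*$. For example, a single algorithm is minimax for all $\beta\ge1$ when $s\ge T^{1/6}$, and for all $\beta>0$ when $s\ge\sqrt T$.

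The reason is as follows. The cost of unknown smoothness is the cost of searching for narrow peaks that may not exist. A few missed peaks hardly matter in a sum of many components. Many missed peaks will show up in a small random sample of coordinates. Our algorithm runs each expensive search on such a sample, measures the gain, and lets the search continue on all coordinates with a budget proportional to that gain.

The analysis yields an oracle inequality for any finite library of univariate search procedures. We draw three further conclusions from it.

1. For components of different smoothness and size in unknown positions, we find the minimax regret and the cost of adaptation, under a condition that makes interference between components negligible.
2. Under $\ell_q$ sparsity with $0<q<1$, the minimax regret has exponent $\max\{\frac{1+q}{2},\frac{\beta+1+q\beta}{2\beta+1+q\beta}\}$.
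3. With enough components, the same algorithm adapts jointly to smoothness, sparsity and the superlevel-set exponent, with no restriction on $d$.

### 1.3. *Related literature*

The univariate minimax rate for $\beta\le1$ is due to Kleinberg (2004). Hadiji (2019) introduced admissible rate functions for this problem, and (2) reduces to his family when $s=1$. Liu, Wang and Singh (2021) attained the corresponding trade-off for higher-order Hölder classes with $\beta\le2$. Cai and Pu (2022) proposed extending the admissibility criterion to other problems, and they raised the question of unequal smoothness. Adaptation under self-similarity has also been established for contextual bandits (Gur, Momeni and Wager (2022)) and single-index bandits (Ma and Cai (2025)).

General model selection methods were developed by Agarwal et al. (2017) and Pacchiano et al. (2020). Their polynomial overhead is unavoidable in many settings; see Lattimore (2015), Marinov and Zimmert (2021) and Zhu and Nowak (2022). Foster, Krishnamurthy and Luo (2019) use a cheap test of whether a larger model is needed in linear contextual bandits.

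The idea that many unrelated decision problems can be solved better jointly than separately goes back to Robbins (1951). Financing exploration from observed gains is a principle of conservative bandits (Wu et al. (2016)). Our subroutines use random-sign contrasts as in Spall (1992), determinant-maximizing nodes as in Awerbuch and Kleinberg (2008), and elimination by local polynomials as in Cai and Pu (2022). The lower bounds build on the hidden-peak argument of Locatelli and Carpentier (2018) and the adaptive sensing argument of Arias-Castro, Candès and Davenport (2013).

### 1.4. *Notation and definitions*

Throughout, $T\ge16$ and $\lambda=\lceil\log_2T\rceil$. We write $a\lesssim b$ if $a\le C\lambda^Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C$ may depend on fixed class parameters such as $\beta$, but never on $T,s,d,r$ or $f$.

Let $w(\beta)$ be the largest integer strictly below $\beta$.

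**DEFINITION 1.** For $0<\beta<\infty$, the class $\mathcal H(\beta,L)$ consists of the functions $g$ on $[0,1]$ with
$$|g^{(w(\beta))}(y)-g^{(w(\beta))}(y')|\le L|y-y'|^{\beta-w(\beta)}$$
that are also $L$-Lipschitz when $\beta\ge1$. The class $\mathcal H(\infty,L)$ consists of the affine functions with slope in $[-L,L]$.

For finite $\beta$ these are the classes of Cai and Pu (2022). Each contains $\mathcal H(\infty,L)$, and its members have oscillation at most $L$. Exponents at $\beta=\infty$ are understood as limits.

Let $\mathcal F(s,\beta)$ be the set of additive functions with at most $s$ nonconstant components, all in $\mathcal H(\beta,1)$. We write $\mathcal R(\mathcal A;\mathcal F)$ for the supremum of the regret over $f\in\mathcal F$ and over the noise laws allowed by Assumption 1 below.

### 1.5. *Organization*

Section 2 gives the lower bound, the algorithm, the oracle inequality and the threshold for free adaptation. Section 3 treats unequal components and weak sparsity. Section 4 adds a superlevel-set assumption, and Section 5 is a discussion. All proofs are in Section 6.

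## 2. Optimal rates of adaptation

We make two assumptions.

**ASSUMPTION 1.** Conditionally on the past, on $X_t$ and on the randomization used so far, $\mathbb Ee^{u\xi_t}\le e^{u^2/2}$ for all real $u$.

**ASSUMPTION 2.** The components are continuous. Their oscillations $\omega_j=\max f_j-\min f_j$ satisfy $\omega_j\le1$ and $\Omega:=\sum_j\omega_j\le T$.

Assumption 2 holds on $\mathcal F(s,\beta)$ when $s\le T$. All lower bounds use standard Gaussian noise.

### 2.1. *Lower bound*

**THEOREM 1.** *Let $1\le s\le d\wedge T$ and let $\mathcal A$ be any algorithm. Define*
$$r=\max\{\sqrt T,\ \mathcal R(\mathcal A;\mathcal F(s,\infty))/s\}\in[\sqrt T,T].$$
*Then for every $\beta\in(0,\infty]$,*
$$\mathcal R(\mathcal A;\mathcal F(s,\beta))\gtrsim\psi_r(s,\beta).$$

The performance on affine rewards thus limits the performance at every smoothness level. The algorithm in this theorem is allowed to know $s$.

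### 2.2. *Algorithm*

We first describe the univariate searches, then a way to run many of them from one scalar reward, and finally the rule that allocates exploration. Put
$$\eta=\frac1{16(2\lambda+3)},\qquad \mathcal D=\{2^{-k}:k\ge1,\ 2^{-k}\ge T^{-1/2}\},$$
and let $C_0$ be a sufficiently large absolute constant.

#### 2.2.1. *Search routines*

A *routine* is a deterministic rule that, given $\Delta\in\mathcal D$, queries points of $[0,1]$ one after another. Each query may depend on the numerical answers to the earlier ones.

**DEFINITION 2.** A routine *solves $g$ at scale $\Delta$ in $K$ queries* if the following holds for every value $v$ of $g$ with $2\Delta\le\max g-v<4\Delta$. Whenever each query $y$ receives an answer $Z$ with
$$|Z-(g(y)-v)|\le\eta\max\{\Delta,|g(y)-v|\}, \tag{3}$$
one of the first $K$ queries satisfies $g(y)\ge v+\frac32\Delta$.

Given a library of $M$ routines, $K_g(\Delta)$ denotes the least $K\in\{1,2,4,\dots\}$ for which some routine in the library does this. It is $\infty$ if there is no such $K$.

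For Hölder functions we use the following routine, which is specified by a *schedule* of positive integers $(n_H)$. Start with $G=[0,1]$. For $H=2,1,\frac12,\dots,4\Delta$, do the following.

1. Divide $[0,1]$ into $n_H$ equal closed cells. For each cell $I$ that meets $G$, query $\lambda+1$ points of $G\cap I$ that maximize the absolute Vandermonde determinant. If $G\cap I$ has fewer points, query all of them. Let $\hat P_I$ be the polynomial that interpolates the answers.
2. If $H>4\Delta$, replace $G$ by $\bigcup_I\{y\in G\cap I:\hat P_I(y)\ge-H/4\}$. If $H=4\Delta$, query a maximizer of each $\hat P_I$ on $G\cap I$.

Any later queries are arbitrary. The *polynomial library* consists of the constant schedules $n_H=2^i$ for $0\le i\le\lambda$, and the schedules $n_H=\lceil(\eta H)^{-i/\lambda}\rceil$ for $1\le i\le\lambda^2$. It has $M\le3\lambda^2$ members.

#### 2.2.2. *Comparing two arms coordinate by coordinate*

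Let $x$ be the current arm, let $y$ be a proposal, and put $g_j=f_j(y^{(j)})-f_j(x^{(j)})$.

A *contrast on a set $A$* of coordinates takes four rounds. Draw independent uniform signs $(\epsilon_j)_{j\in A}$. Let $z^\pm$ agree with $y$ on $\{j\in A:\epsilon_j=\pm1\}$ and with $x$ elsewhere. Play $z^+,z^-,x,x$.

The first reward minus the second is
$$D=\sum_{j\in A}\epsilon_jg_j+\text{noise}.$$
The last two rewards minus the first two is the *observed loss*. Without its noise it equals the *true loss* $-\sum_{j\in A}g_j$.

The procedure $\mathrm{Compare}(J,y,\Delta)$ starts with $A=J$ and runs the following *stage* for $\delta=1,\frac12,\dots,\Delta$.

1. Perform $100\lambda$ contrasts on $A$, and set $N=\lceil1+\max D^2\rceil$.
2. Assign the members of $A$ independently and uniformly to $N$ groups. Perform $n=\lceil C_0\lambda^2/(\eta\delta)^2\rceil$ contrasts on each group. For $j\in A$, let $Z_j$ be the average of $\epsilon_jD$ over the contrasts of its group.
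3. Remove from $A$ every $j$ with $|Z_j|>\delta/4$.

For each $j\in J$, the procedure returns the last value of $Z_j$. The first step measures the noise that the coordinates create for one another, so $s$ need not be known.

#### 2.2.3. *The adaptive algorithm*

The algorithm proceeds in epochs. Each epoch has a time scale $\tau$ and a fixed current arm $x$.

The procedure $\mathrm{Trial}(J,\mathcal S,\Delta,K,B)$ runs one copy of the routine $\mathcal S$ for each $j\in J$, in parallel, for $K$ queries. Each vector of queries is answered by one call to Compare. A query of coordinate $j$ that receives an answer $Z_j\ge\frac54\Delta$ is recorded as a *candidate* for $j$ at scale $\Delta$. The trial stops early once it has performed at least $\tau$ contrasts, or once its cumulative observed loss exceeds $B$.

Each search passes through three steps. The *pilot step* tries it on a random sample of coordinates. The *auditing step* measures the resulting gain. The *extending step* tries it on all coordinates, with a budget equal to the extrapolated gain over $\tau$ rounds plus an allowance for noise. The details are in Algorithm 1.

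> **Algorithm 1: $\mathcal A(T,r,B_0)$**
>
> **Input:** horizon $T$, parameter $r\in[\sqrt T,T]$, reserve $B_0\ge0$, and a library.
>
> Set $x=0$ and $b=C_0\sqrt{\lambda T}$. For $k=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Set $\tau=(5/4)^k$ and play $x$ for $\lceil\tau\rceil$ rounds.
> 2. For each routine $\mathcal S$, each $\Delta\in\mathcal D$ and each $K\in\{1,2,4,\dots\}$ with $K/\Delta^2\le\tau$:
>    - **Pilot step.** Put each coordinate in $J$ independently with probability $p=\min\{1,r\Delta/K\}$. Run $\mathrm{Trial}(J,\mathcal S,\Delta,K,\infty)$.
>    - **Auditing step.** Form $x'$ from $x$ by moving each coordinate that obtained a candidate in this pilot to its first such candidate. Play each of $x'$ and $x$ for $\lceil C_0\lambda/\Delta^2\rceil$ rounds. Let $\hat D$ be the average reward of $x'$ minus that of $x$.
>    - **Extending step.** Run $\mathrm{Trial}(\{1,\dots,d\},\mathcal S,\Delta,K,B)$ with
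>    $$B=B_0+b+\frac\tau p\,(\hat D-\Delta/4)_+.$$
> 3. Move each coordinate of $x$ that obtained candidates in this epoch to one of the largest scale.

We write $\mathcal A_r$ for $\mathcal A(T,r,0)$ with the polynomial library. The reserve $B_0$ is needed only for the nonadaptive bounds of Section 3.

### 2.3. *Upper bound*

Define
$$s_f(\Delta)=\sum_j\min\{1,\omega_j/\Delta\},\qquad m_f(\Delta,K)=\#\{j:\omega_j\ge2\Delta,\ K_{f_j}(\Delta)\ge K\}.$$
The first quantity is the effective number of components at scale $\Delta$. The second counts the components for which the search at that scale needs about $K$ queries or more. For $\kappa\ge0$, let
$$U_f(\kappa)=\max_{\Delta,K}\ \min\Big\{T\Delta\,m_f(\Delta,K),\ K\Big(\frac{s_f(\Delta)}\Delta+s_f(\Delta)\,\Delta\,m_f(\Delta,K)+\kappa\Big)\Big\}, \tag{4}$$
where $\Delta\in\mathcal D$ and $K\in\{1,2,4,\dots,2^\lambda\}$.

**THEOREM 2.** *Under Assumptions 1 and 2, Algorithm 1 with any library of $M$ routines satisfies*
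$$R_T(\mathcal A(T,r,B_0);f)\lesssim M^2\Big\{B_0+\sum_j\min(r,T\omega_j)+U_f(T/r)\Big\}.$$
*If $B_0\ge C\lambda^6U_f(0)$, the last term can be omitted. All constants are absolute.*

In (4), $T\Delta m_f$ is the cost of giving up on the difficult components. The three terms multiplied by $K$ are the costs of exploration, of interference between components, and of adaptation. The adaptation cost $KT/r$ contains no factor that counts components, so it is paid only once.

The proof does not use the structure of $[0,1]$. The theorem therefore also applies to components defined on finite sets or on known disjoint groups of variables.

**THEOREM 3.** *For every $r\in[\sqrt T,T]$, every $1\le s\le d\wedge T$ and every $\beta\in(0,\infty]$,*
$$\mathcal R(\mathcal A_r;\mathcal F(s,\beta))\lesssim\psi_r(s,\beta).$$

By Theorems 1 and 3, at each sparsity level every algorithm is dominated by some $\mathcal A_r$, for all $\beta$ and up to logarithms. Taking $r=T^{(\beta+1)/(2\beta+1)}$ also confirms that $\rho(s,\beta)$ is the minimax rate.

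### 2.4. *The threshold for free adaptation*

**COROLLARY 1.** *Let $0<\beta<\alpha\le\infty$, let $s\le d\wedge T$, and let $s_*$ be as in (1). Put $r=T^{(\alpha+1)/(2\alpha+1)}$.*

(i) *If $s\ge s_*$, then $\mathcal R(\mathcal A_r;\mathcal F(s,\beta'))\lesssim\rho(s,\beta')$ for every $\beta'\in[\beta,\alpha]$.*

(ii) *If $\beta\ge1/4$ and $s\le s_*$, then every algorithm with $\mathcal R(\mathcal A;\mathcal F(s,\alpha))\lesssim\rho(s,\alpha)$ satisfies*
$$\mathcal R(\mathcal A;\mathcal F(s,\beta))\gtrsim(s_*/s)^{\frac\beta{\beta+1}}\,\rho(s,\beta).$$
*The algorithm $\mathcal A_r$ attains both rates.*

The cost of adaptation thus decreases polynomially in the number of components and disappears at $s_*$. The condition $\beta\ge1/4$ only simplifies the formula in (ii). For smaller $\beta$, the exact cost can be read from (2).

## 3. Components of unequal smoothness and size

A *profile* is a list $\mathbf p=(\beta_j,L_j)_{j\le d}$ with $0<\beta_j\le\bar\beta<\infty$ and $0\le L_j\le1$. Let $\mathcal F(\mathbf p)$ be the set of additive functions that satisfy $f_j\in\mathcal H(\beta_j,L_j)$ after some permutation of the coordinates. As in a sparse model, the positions of the components are unknown. The constants in Theorem 4 depend on the profile only through $\bar\beta$.

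For $0<\Delta\le1$ and real $K\ge1$, put
$$s_{\mathbf p}(\Delta)=\sum_j\min\{1,L_j/\Delta\},\qquad m_{\mathbf p}(\Delta,K)=\#\{j:L_jK^{-\beta_j}\ge\Delta\},$$
and define
$$\Phi(\mathbf p)=\sum_j\min(\sqrt T,TL_j)+\sup_{\Delta,K}\min\{T\Delta\,m_{\mathbf p}(\Delta,K),\ Ks_{\mathbf p}(\Delta)/\Delta\},$$
$$\Psi(\mathbf p)=\sup_{\Delta,K}\min\{T\Delta\,m_{\mathbf p}(\Delta,K),\ K\sqrt T\}.$$

**THEOREM 4.** *Suppose that $\sum_jL_j\le T$, and that either $\sum_jL_j^2\le1$ or $\Phi(\mathbf p)\le T$.*

(i) *The minimax regret satisfies $\inf_{\mathcal A}\mathcal R(\mathcal A;\mathcal F(\mathbf p))\asymp\Phi(\mathbf p)$.*

(ii) *The algorithm $\mathcal A_{\sqrt T}$ satisfies $\mathcal R(\mathcal A_{\sqrt T};\mathcal F(\mathbf p))\lesssim\Phi(\mathbf p)+\Psi(\mathbf p)$.*

(iii) *If $\mathcal R(\mathcal A;\mathcal F(k,\infty))\lesssim k\sqrt T$ for all $k\le d\wedge\sqrt T$, then $\mathcal R(\mathcal A;\mathcal F(\mathbf p))\gtrsim\Phi(\mathbf p)+\Psi(\mathbf p)$.*

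Among the algorithms that are rate-optimal for sparse affine rewards, $\mathcal A_{\sqrt T}$ is therefore optimal on all these profile classes at once.

As an example, take one component of smoothness $\beta$ and $s-1$ components of smoothness $\alpha>\beta$, all of radius one. Then
$$\Phi\asymp sT^{\frac{\alpha+1}{2\alpha+1}}+s^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$
When $s$ is a small power of $T$, this is polynomially larger than $\sum_jT^{(\beta_j+1)/(2\beta_j+1)}$, the rate conjectured by Cai and Pu (2022, Section 6). That formula therefore fails when the algorithm is not told which coordinate has which smoothness.

Next, let $\mathcal W(q,\beta)$ be the set of additive functions with $f_j\in\mathcal H(\beta,L_j)$ for some radii satisfying $\sum_jL_j^q\le1$.

**COROLLARY 2.** *For $0<q<1$, $0<\beta<\infty$ and every $d\ge\sqrt T$,*
$$\inf_{\mathcal A}\mathcal R(\mathcal A;\mathcal W(q,\beta))\asymp T^{\frac{1+q}2}+T^{\frac{\beta+1+q\beta}{2\beta+1+q\beta}}.$$

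In additive regression over $\ell_q$ balls, there is a regime in which the univariate rate is attained (Yuan and Zhou (2016)). For bandits there is no such regime. The second term above is the rate of a problem of dimension $1+q\beta$, because many small components can conceal the one that carries a narrow peak.

## 4. Adaptivity under a superlevel-set assumption

The following condition is implied by Assumption 5 of Cai and Pu (2022). It always holds with $\gamma=0$ and $C_l=1$.

**ASSUMPTION 3.** For each nonconstant $f_j$ and all $\varepsilon,h\in(0,1)$, the set $\{y:\max f_j-f_j(y)\le\varepsilon\}$ can be covered by at most $C_l\varepsilon^\gamma/h+1$ intervals of length $h$.

**THEOREM 5.** *Let $0<\beta<\infty$, $\gamma\ge0$, $z=(1/\beta-\gamma)_+$ and $s\le d\wedge T$. If $f\in\mathcal F(s,\beta)$ satisfies Assumption 3, then*
$$R_T(\mathcal A_r;f)\lesssim\psi_r(s,1/z).$$

In particular, $\mathcal A_{\sqrt T}$ has regret $\lesssim sT^{(z+1)/(z+2)}$ whenever
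$$T^{\frac z{2z+4}}\le s\le T^{\frac{(z+1)\wedge2}{z+2}}.$$
For $\beta\gamma\le1$, this is the minimax rate $sT^{(\beta+1-\beta\gamma)/(2\beta+1-\beta\gamma)}$ found by Cai and Pu (2022). Their algorithm for unknown $s$ and $\gamma$ requires the value of $\beta$ and a bound on $\ln d$. In the range above, neither is needed.

## 5. Discussion

The obstacle to adaptation in continuum-armed bandits is the search for peaks that may be absent. In an additive model, that search can be shared among the components. Theorems 1 and 3 measure the saving exactly, up to logarithmic factors, which we have not tried to optimize.

Several questions remain. The algorithm uses the horizon and a bound on the noise level. For profiles that violate the condition of Theorem 4, we do not know whether the interference term in (4) is sharp. Finally, the audit relies on the reward being fixed over time, and we do not know whether the same threshold holds for adversarial rewards.

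## 6. Proofs

### 6.1. *Lower bounds*

Fix a smooth function $\phi$ with support in $(0,1)$, maximum $1$ and minimum $-1$. For an integer $K\ge1$, the functions
$$\phi_k(y)=\phi(2Ky-K-k+1),\qquad k=1,\dots,K,$$
have disjoint supports in $(1/2,1)$. There is a constant $c_0=c_0(\bar\beta)\in(0,1]$ such that, for $\beta\le\bar\beta$,
$$-ay\pm h\phi_k(y)\in\mathcal H(\beta,L)\quad\text{whenever }0\le2a\le h\le c_0LK^{-\beta}. \tag{5}$$

The regret is a sum of nonnegative contributions from the coordinates. We write $R^I$ for the part due to a set $I$ of coordinates.

**LEMMA 1.** *Let $|I|=n$, $1\le\mu\le n$ and $0<2a\le h$. Let $u$ be an additive function of the coordinates outside $I$. Put*
$$f^0(x)=u(x)-a\sum_{j\in I}x^{(j)},\qquad f^\theta(x)=f^0(x)+h\sum_{j\in S}\epsilon_j\phi_{k_j}(x^{(j)}).$$
*Here $\theta$ consists of a uniform $\mu$-subset $S$ of $I$, uniform signs $\epsilon_j$ and uniform indices $k_j$, all independent. Then every algorithm satisfies*
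$$R^I(f^0)\ge\frac{an}{16}\min\Big\{T,\frac K{\mu h^2}\Big\}\qquad\text{or}\qquad\mathbb E_\theta R^I(f^\theta)\ge\frac{\mu hT}4.$$

*Proof.* Let $P_0$ and $P_\theta$ be the laws of the observations. Put $N_j=\#\{t:X_t^{(j)}>1/2\}$ and $\nu=\mathbb E_{P_0}\sum_{j\in I}N_j$. Since $R^I(f^0)\ge a\nu/2$, failure of the first inequality gives
$$\nu\le\frac n8\min\Big\{T,\frac K{\mu h^2}\Big\}.$$

The random signs remove the cross terms, so
$$\mathbb E_\theta(f^\theta-f^0)^2(x)\le\frac{\mu h^2}{nK}\,\#\{j\in I:x^{(j)}>1/2\}.$$
By the chain rule, $\mathbb E_\theta\mathrm{KL}(P_0\|P_\theta)\le\mu h^2\nu/(2nK)\le1/16$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Hence
$$\mathbb E_\theta\mathbb E_{P_\theta}\sum_{j\in S}N_j\le\frac{\mu\nu}n+\frac{\mu T}4\le\frac{3\mu T}8.$$

For $j\in S$, the $j$th component of $f^\theta$ has maximum at least $h/2$ and is nonpositive on $[0,1/2]$. The average regret is therefore at least $\frac h2\cdot\frac58\mu T$. ∎

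**LEMMA 2.** *Let $\mu=m_{\mathbf p}(\Delta,K)\ge1$, and suppose that $\mathcal R(\mathcal A;\mathcal F(\mu,\infty))\le\mu r$. Then*
$$\mathcal R(\mathcal A;\mathcal F(\mathbf p))\ge c\min\{T\Delta\mu,\ KT/r\}.$$

*Proof.* Replace $K$ by $\lfloor K\rfloor$ and keep $\mu$ fixed. Apply Lemma 1 with
$$n=\mu,\qquad u=0,\qquad h=\min\Big\{c_0\Delta,\frac K{64\mu r}\Big\},\qquad a=\frac h2.$$
By (5), all the functions involved lie in $\mathcal F(\mathbf p)$. Also $f^0\in\mathcal F(\mu,\infty)$.

The first alternative of Lemma 1 reads $R^I(f^0)\ge\min\{\mu hT/32,K/(32h)\}$. Since $K/(32h)\ge2\mu r>R^I(f^0)$, it forces $R^I(f^0)\ge\mu hT/32$. In both alternatives, the worst-case regret is thus at least $\mu hT/32$. ∎

**LEMMA 3.** *For every profile and every algorithm, $\mathcal R(\mathcal A;\mathcal F(\mathbf p))\gtrsim\Phi(\mathbf p)$.*

*Proof. First step.* Write $E_0=\sum_j\min(\sqrt T,TL_j)$. Take $f=\sum_j\epsilon_ja_jx^{(j)}$, with uniform signs and $a_j=\min\{L_j,1/(2\sqrt T)\}$.

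Flipping one sign gives KL divergence at most $2Ta_j^2\le1/2$, and hence total variation at most $1/2$. The regrets of coordinate $j$ under the two signs therefore add up to at least $a_jT/2$. It follows that the Bayes regret is at least $E_0/8$. This step uses only affine functions.

*Second step.* Fix $\Delta$ and $K$ with $m=m_{\mathbf p}(\Delta,K)\ge1$. If $\Delta\le T^{-1/2}$, then $T\Delta m\le E_0$ and the first step suffices.

Otherwise replace $K$ by $\lfloor\min(K,T\Delta^2)\rfloor$ and keep $m$ fixed. Because $m\le s_{\mathbf p}(\Delta)$, this reduces $\min\{T\Delta m,Ks_{\mathbf p}(\Delta)/\Delta\}$ by at most a factor of two.

Let $n(\omega)=\#\{j:L_j\ge\omega\}$, where $\omega$ ranges over the numbers $\Delta,\Delta/2,\dots$ that are at least $T^{-1/2}$. Grouping the radii dyadically and using $K\le T\Delta^2$ gives
$$\frac{Ks_{\mathbf p}(\Delta)}\Delta=\frac K{\Delta^2}\sum_j\min(L_j,\Delta)\le2E_0+C\lambda\max_\omega\frac{\omega\,n(\omega)K}{\Delta^2}. \tag{6}$$

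Fix the maximizing $\omega$, and note that $n(\omega)\ge m$. Take $m$ disjoint blocks of $n=\lfloor n(\omega)/m\rfloor$ coordinates each. Independently in each block, use with equal probability the components of $f^0$ or those of a random $f^\theta$, with $\mu=1$, $h=c_0\Delta$ and $a=c_0\omega/2$. Let all other components vanish.

At most $m$ components carry a peak, and at most $n(\omega)$ are nonconstant. By (5), the resulting function lies in $\mathcal F(\mathbf p)$. Apply Lemma 1 to each block conditionally on the others. The Bayes regret is at least
$$\frac m2\min\Big\{\frac{anK}{16\Delta^2},\frac{hT}4\Big\}\ge c\min\Big\{\frac{\omega\,n(\omega)K}{\Delta^2},\ T\Delta m\Big\}.$$
Together with (6) and the first step, this proves the lemma. ∎

**LEMMA 4.** *Let $s\le d\wedge T$. Every algorithm satisfies $\mathcal R(\mathcal A;\mathcal F(s,\infty))\gtrsim s^2$, and $\mathcal R(\mathcal A;\mathcal F(s,\beta))\gtrsim sT(s/T)^\beta$ for finite $\beta$.*

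*Proof.* Partition $[0,1]$ into $K\ge2$ equal cells $I_k$. Let $\chi_k$ be rescaled copies of a smooth nonnegative bump of height one, supported inside the cells. For the affine class, instead take $K=2$, $\chi_1(y)=1-y$ and $\chi_2(y)=y$. Put
$$f(x)=\sum_{j\le s}\sum_{k\le K}\theta_{jk}\chi_k(x^{(j)}),\qquad\theta_{jk}=h\big(\mathbf 1\{k=k_j\}+\zeta_{jk}/v\big).$$
The $\zeta_{jk}$ are standard normal and $v=C\sqrt\lambda$. Each $k_j$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. All these variables are independent.

Consider the first $n\le T$ rounds, where $32v^2n\le sK$. We may reveal the noiseless rewards and fix the randomization of the algorithm.

Given $(k_j)_j$, the observations are adaptively chosen linear functionals of a Gaussian vector with covariance $(h/v)^2\mathrm{Id}$. Orthonormalize these functionals successively. Given the past, the measurement in each new direction is normal with variance $(h/v)^2$, and its mean is the prior mean in that direction.

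Let $\Pi$ be the projection onto the span of these directions, and let $P_{jk}$ be the law of the observations given $k_j=k$. The chain rule and convexity give
$$\mathrm{KL}(P_{j0}\|P_{jk})\le\frac{v^2}2\,\mathbb E\big[\|\Pi e_{jk}\|^2\mid k_j=0\big]\le v^2\,\mathbb E\|\Pi e_{jk}\|^2,$$
where the $e_{jk}$ are the coordinate vectors. Since $\sum_{j,k}\|\Pi e_{jk}\|^2\le n$, the average divergence is at most $1/32$. The average total variation distance is then at most $1/8$.

Averaged over $j$ and $k$, the expected fraction of rounds with $X_t^{(j)}\in I_k$ under $P_{jk}$ is therefore at most $1/K+1/8\le5/8$. So the expected number of pairs $(t,j)$ with $k_j\ne0$ and $X_t^{(j)}\notin I_{k_j}$ is at least $3sn/16$.

For the choices of $K$ below and $C$ large, the event $\max|\zeta_{jk}|\le v/4$ has probability at least $15/16$. On this event, each such pair costs at least $h/4$. Moreover, $f$ lies in the class if $h=cK^{-\beta}$, or if $h=1/2$ in the affine case. The worst-case regret is thus at least $hsn/32$.

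For finite $\beta$, take $n=T$ and $K=\lceil32v^2T/s\rceil$. For the affine class, take $n=\lfloor s/(16v^2)\rfloor$. If this is zero, then $s\lesssim1$ and the first step of Lemma 3 gives the claim. ∎

*Proof of Theorem 1.* The first step of Lemma 3 gives the bound $cs\sqrt T$ on $\mathcal F(s,\infty)$. Since $\mathcal F(s,\infty)\subset\mathcal F(s,\beta)$, the bound $csr$ holds for every $\beta$. Lemma 4 gives $sT(s/T)^{\beta\wedge1}$. This settles $\beta=\infty$, where the last term of (2) is $T/r\le sr$.

For finite $\beta$, use the profile with $s$ entries $(\beta,1)$ and all other radii zero. Lemma 3 with $K=T^{1/(2\beta+1)}$ and $\Delta=K^{-\beta}$ gives $sT^{(\beta+1)/(2\beta+1)}$. Lemma 2 with $K=(sr)^{1/(\beta+1)}$ and $\Delta=K^{-\beta}$ gives the last term of (2). ∎

### 6.2. *Proof of Theorem 2*

We abbreviate $s_f(\Delta)$ to $s(\Delta)$ and put $E=\sum_j\min(r,T\omega_j)$, so that $E\ge\Omega$. If $E<\sqrt T$, then $E=T\Omega$, which bounds the regret of every algorithm. We may therefore assume $E\ge\sqrt T$.

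When defining events, we regard an interrupted stage or audit as completed with zero noise.

**LEMMA 5.** *Consider a stage of Compare, and let $V=\sum_{j\in A}g_j^2$. Conditionally on the past, with probability at least $1-T^{-3}$,*
$$N\le C\lambda(1+V)\qquad\text{and}\qquad\sum_{j\in A}\omega_j\mathbf 1\{|Z_j-g_j|>\eta\delta/8\}\le T^{-2}.$$

*Proof.* The sum $S=\sum_{j\in A}\epsilon_jg_j$ satisfies $\mathbb ES^2=V$ and $\mathbb ES^4\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge V/2)\ge1/12$. Thus, with probability at least $1-T^{-8}$, the first $100\lambda$ contrasts have three properties:

- the noise in each $D$ is at most $C\sqrt\lambda$ in absolute value;
- each has $|S|\le C\sqrt{\lambda V}$;
- at least one has $S^2\ge V/2$.

These imply $N\le C\lambda(1+V)$ and $V\le C\lambda N$. Condition on such an outcome.

Fix $j\in A$, and let $V_j$ be the sum of $g_k^2$ over the other members of its group. Since $g_k^2\le1$, we have $\mathbb Ee^{V_j}\le e^{(e-1)V/N}$. Hence $V_j\le C\lambda$ except with probability $T^{-8}$.

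Given the groups, the variables $\epsilon_jD-g_j$ are conditionally sub-Gaussian martingale differences with variance proxy $V_j+2$. For large $C_0$, it follows that
$$\mathbb P(|Z_j-g_j|>\eta\delta/8)\le2T^{-8}.$$
The weighted sum in the statement has mean at most $2T^{-8}\Omega\le2T^{-7}$. Markov's inequality completes the proof. ∎

Call a coordinate *spoiled* if $|Z_j-g_j|>\eta\delta/8$ in some stage. At most $T$ stages begin. When the conclusion of Lemma 5 holds in all of them,
$$\sum_{j\text{ spoiled}}\omega_j\le1/T. \tag{7}$$
Weighting the errors by $\omega_j$ in this way avoids a union bound over the $d$ coordinates.

**LEMMA 6.** *Suppose that the conclusion of Lemma 5 holds in every stage. Then there is $\Lambda_0=C\lambda^6$ such that every call $\mathrm{Compare}(J,y,\Delta)$ has the following properties.*

(i) *If it is completed, then $|Z_j-g_j|\le\eta\max\{\Delta,|g_j|\}$ for every unspoiled $j\in J$.*

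(ii) *It performs at most $\Lambda_0(\Delta^{-2}+s(\Delta))$ contrasts.*

(iii) *The absolute true losses of its contrasts add up to at most $\Lambda_0\Delta^{-2}\sum_{j\in J}\min(\omega_j,\Delta)$.*

*Proof.* We claim that $|g_j|\le\delta$ for all $j\in A$ at stage $\delta$. This holds at $\delta=1$, and by (7) it always holds for spoiled coordinates. An unspoiled coordinate that survives stage $\delta$ has $|g_j|\le\delta/4+\delta/8\le\delta/2$. This proves the claim.

An unspoiled coordinate removed at stage $\delta$ has $|g_j|\ge\delta/8$, so its error is at most $\eta|g_j|$. One that reaches the last stage has error at most $\eta\Delta$. This proves (i).

By the claim, $V/\delta^2\le s(\Delta)$. A stage therefore performs at most
$$100\lambda+Nn\le C\lambda^5(\Delta^{-2}+s(\Delta))$$
contrasts. Each $j\in A$ takes part in at most $C\lambda^4/\delta^2$ of them, and
$$|g_j|/\delta^2\le\min(\omega_j,\delta)/\delta^2\le\min(\omega_j,\Delta)/\Delta^2.$$
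Summing over the at most $\lambda$ stages proves (ii) and (iii). ∎

Two consequences of (i) will be used. For an unspoiled coordinate, every candidate at scale $\Delta$ has $g_j\ge\Delta$. Also, every answered query with $g_j\ge\frac32\Delta$ becomes a candidate.

*First step: classes and the good event.* At the start of an epoch, put
$$\Gamma_j=\max f_j-f_j(x^{(j)}),\qquad\Gamma=\sum_j\Gamma_j.$$
Each $j$ with $\Gamma_j\ge4T^{-1/2}$ receives a label $(\mathcal S,\Delta,K)$ as follows.

- The scale $\Delta\in\mathcal D$ satisfies $2\Delta\le\Gamma_j<4\Delta$.
- The number $K$ is $\min\{K_{f_j}(\Delta),2^\lambda\}$.
- The routine $\mathcal S$ is the first one attaining $K_{f_j}(\Delta)$, or the first in the library if $K=2^\lambda$.

A *class* is the set of coordinates with a given label. There are at most $CM\lambda^2$ classes, and they are determined before the pilots of the epoch are drawn. A class of size $\mu$ satisfies $\mu\le m_f(\Delta,K)\le s(\Delta)$.

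Let $\mathcal E$ be the event on which the following four statements hold.

1. The conclusion of Lemma 5 holds in every stage.
2. Throughout every trial, the cumulative observed and true losses differ by at most $b$.
3. Every audit has $|\hat D-(f(x')-f(x))|\le\Delta/4$.
4. For every pilot, the class $A$ with the same label satisfies $|A\cap J|\ge p|A|/2$, provided that $p=1$ or $p|A|\ge100\lambda$.

At most $T$ stages, trials and audits begin. Lemma 5, sub-Gaussian martingale bounds and the Chernoff bound give $\mathbb P(\mathcal E^c)\le1/T$ for large $C_0$. Hence $\mathcal E^c$ contributes at most $\Omega\le E$ to the regret.

*Second step: the gap contracts.* Work on $\mathcal E$ and consider a completed epoch, for which $\tau\le T$. Put $\Lambda=\max\{8\Lambda_0,100\lambda\}$. Call a nonempty class $A$ of size $\mu$ *heavy* if
$$\tau\Delta\mu\ge\Lambda K\Big(\frac{s(\Delta)}\Delta+s(\Delta)\Delta\mu+\frac Tr\Big). \tag{8}$$
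We show that every member of a heavy class obtains a candidate at scale $\Delta$.

Since $\mu\le s(\Delta)$, inequality (8) implies
$$\tau\ge\Lambda K/\Delta^2,\qquad\tau\ge\Lambda Ks(\Delta),\qquad r\Delta\mu/K\ge\Lambda. \tag{9}$$
The first inequality shows that the algorithm runs the triple $(\mathcal S,\Delta,K)$. It also shows that $K<2^\lambda$, so $\mathcal S$ solves each $f_j$ with $j\in A$ at scale $\Delta$ in $K$ queries. By the first two inequalities and Lemma 6(ii), neither of the two trials reaches its limit of $\tau$ contrasts. By the third, $|A\cap J|\ge p\mu/2$, and in particular $|A\cap J|\ge1$.

Members of $A$ are unspoiled, because they have $\omega_j>1/T$. Their answers therefore satisfy (3) with $v=f_j(x^{(j)})$. Each member of $A\cap J$ thus obtains a candidate in the pilot, and (7) gives
$$f(x')-f(x)\ge\Delta|A\cap J|-1/T.$$
As $1/T\le\Delta/4$, we obtain
$$\hat D-\Delta/4\ge\Delta|A\cap J|-3\Delta/4\ge\Delta|A\cap J|/4\ge p\Delta\mu/8.$$
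Consequently,
$$B-b\ge\tau\Delta\mu/8\ge\Lambda_0Ks(\Delta)/\Delta. \tag{10}$$
By Lemma 6(iii), the observed loss in the extending step never exceeds $B$. That trial is completed, and all members of $A$ obtain candidates at scale $\Delta$.

Now consider the update at the end of the epoch.

- A member of a heavy class improves by at least $\Delta>\Gamma_j/4$.
- No unspoiled coordinate becomes worse.
- The spoiled coordinates have total gap at most $1/T$.
- The unlabelled coordinates had total gap at most $\sum_j\min(\omega_j,4T^{-1/2})\le4E/T$.
- A class that is not heavy had $\tau\sum_{j\in A}\Gamma_j\le4\tau\Delta\mu\le4\Lambda U_f(T/r)$, by (4) and the failure of (8).

The new gap $\Gamma'$ therefore satisfies
$$\tau\Gamma'\le\tfrac34\tau\Gamma+Q,\qquad Q=CM\lambda^2\Lambda\,U_f(T/r)+5E.$$
The next epoch has time scale $\frac54\tau$, and initially $\tau\Gamma\le\Omega\le Q$. By induction, on $\mathcal E$,
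$$\tau\Gamma\le20Q\quad\text{at the start of every epoch.} \tag{11}$$

*Third step: the cost of an epoch.* The initial plays cost at most $2\tau\Gamma$. A contrast has regret $4\Gamma$ plus its true loss, and a trial has at most $2\tau$ contrasts. On $\mathcal E$, an audit costs at most $C\lambda(\tau\Gamma+1)$, because $\Delta^{-2}\le\tau\le T$ and $f(x')\ge f(x)-1/T$. It remains to bound the true losses of the two trials.

By Lemma 6(iii), the true loss of a pilot on $\mathcal E$ is at most $\Lambda_0K\Delta^{-2}\sum_{j\in J}\min(\omega_j,\Delta)$. Since $pK/\Delta\le r$ and $K/\Delta^2\le T$, this bound has expectation at most $\Lambda_0E$.

In the extending step, the observed loss before the last contrast is at most $B$. On $\mathcal E$, the total true loss is thus at most $B+b+\Omega$. Also
$$\hat D-\Delta/4\le f(x')-f(x)\le\sum_{j\in J}\Gamma_j.$$
The set $J$ is drawn after the gaps $\Gamma_j$ are determined, so (11) gives
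$$\mathbb E[\mathbf 1_{\mathcal E}B]\le B_0+b+\mathbb E\Big[\mathbf 1\{\tau\Gamma\le20Q\}\,\frac\tau p\sum_{j\in J}\Gamma_j\Big]\le B_0+b+20Q.$$

There are at most $C\lambda$ epochs, each with at most $CM\lambda^2$ triples. A contrast cut off by the horizon costs at most $3\Omega$. Since $b\lesssim E$, the regret is $\lesssim M(B_0+Q)$. This is the first assertion.

For the second assertion, suppose that $B_0\ge\Lambda U_f(0)$, and delete the term $T/r$ from (8). A heavy class still satisfies the first two inequalities of (9). It also satisfies $Ks(\Delta)/\Delta\le T\Delta m_f(\Delta,K)$, and hence $Ks(\Delta)/\Delta\le U_f(0)$. Therefore
$$B-b\ge B_0\ge\Lambda_0Ks(\Delta)/\Delta,$$
whatever the outcome of the pilot. This replaces (10), and the rest of the proof applies with $U_f(0)\le B_0$ in place of $U_f(T/r)$. ∎

### 6.3. *Proofs of Theorems 3 and 5*

If $T$ is bounded by a constant depending on the class, all upper bounds follow from $R_T\le T\Omega$. We may therefore assume the conditions on $\lambda$ in the next lemma.

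**LEMMA 7.** *Use the polynomial library. Let $g\in\mathcal H(\beta,L)$ with $L\le1$ and $\beta\le\lambda$, and let $\Delta\in\mathcal D$.*

(i) *If $n\le2^\lambda$ is a power of two with $Ln^{-\beta}\le\eta\Delta$, then $K_g(\Delta)\le C\lambda^2n$.*

(ii) *If $1/\beta\le\lambda$ and $g$ satisfies the covering condition of Assumption 3, then $K_g(\Delta)\lesssim\Delta^{-z}$ with $z=(1/\beta-\gamma)_+$.*

*For $g\in\mathcal H(\infty,1)$ we have $K_g(\Delta)\le C\lambda^2$.*

*Proof.* Let $v$ be as in Definition 2, put $u=g-v$, and let $y^*$ maximize $g$. Suppose that the schedule satisfies $Ln_H^{-\beta}\le\eta H$ at every level. By Taylor's theorem, on each cell $u$ is within $\eta H$ of a polynomial of degree at most $\lambda$.

We show by induction that, at level $H$, the set $G$ contains $y^*$ and $|u|\le H$ on $G$. This holds at $H=2$.

By the choice of nodes, every Lagrange basis polynomial is bounded by one on $G\cap I$. By (3), the answers are within $\eta H$ of $u$. Hence
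$$|\hat P_I-u|\le(2\lambda+3)\eta H=H/16\quad\text{on }G\cap I.$$
If $H>4\Delta$, then $y^*$ survives, and every surviving point has $-H/2\le u<4\Delta\le H/2$. This completes the induction.

At $H=4\Delta$, the final query in a cell containing $y^*$ has $u\ge2\Delta-H/8=\frac32\Delta$. So the routine solves $g$.

There are at most $\lambda$ levels, with at most $\lambda+2$ queries for each cell that meets $G$. The constant schedule $n_H=n$ gives (i). For affine $g$ there is no approximation error, and $n_H=1$ suffices.

For (ii), take $i=\lceil\lambda/\beta\rceil$. Then $n_H^{-\beta}\le\eta H$ and $n_H\lesssim H^{-1/\beta}$. At level $H$, the set $G$ lies in $\{\max g-g\le2H\}$. It therefore meets at most $C(H^\gamma n_H+1)\lesssim\Delta^{-z}$ cells. ∎

Now let $f$ be as in Theorem 5. For Theorem 3, take $\gamma=0$, and take $z=0$ if $\beta=\infty$. We have $s_f\le s$ and $m_f\le s$. By Lemma 7, $m_f(\Delta,K)=0$ unless $K\lesssim\Delta^{-z}$. Thus
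$$U_f(T/r)\lesssim\sup_{0<\Delta\le1}\min\Big\{sT\Delta,\ s\Delta^{-z-1}+s^2\Delta^{1-z}+\frac Tr\Delta^{-z}\Big\}.$$
Comparing $sT\Delta$ with each of the three summands gives
$$U_f(T/r)\lesssim sT\Big\{T^{-\frac1{z+2}}+(s/T)^{\frac1{z\vee1}}+(sr)^{-\frac1{z+1}}\Big\}.$$
Since $E\le sr$, Theorem 2 yields $R_T(\mathcal A_r;f)\lesssim\psi_r(s,1/z)$. ∎

### 6.4. *Proof of Theorem 4*

We begin with the upper bounds. Let $f\in\mathcal F(\mathbf p)$, and relabel the coordinates so that $f_j\in\mathcal H(\beta_j,L_j)$.

Suppose that $j$ is counted by $m_f(\Delta,K)$, where $K\le2^\lambda$. Let $n$ be the least power of two with $L_jn^{-\beta_j}\le\eta\Delta$. Then $n\ge2$, and by Lemma 7(i), either $n>2^\lambda$ or $K\le C\lambda^2n$. The minimality of $n$ gives
$$m_f(\Delta,K)\le m_{\mathbf p}(\eta\Delta,K'),\qquad K'=\max\{1,K/(2C\lambda^2)\}.$$
Also $s_f(\Delta)\le s_{\mathbf p}(\eta\Delta)$. Therefore
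$$U_f(0)\lesssim\Phi+\Xi,\qquad U_f(\sqrt T)\lesssim\Phi+\Psi+\Xi,$$
where, with $m=m_{\mathbf p}(\Delta,K)$ and $\sigma=s_{\mathbf p}(\Delta)$,
$$\Xi=\sup_{\Delta,K}\min\{T\Delta m,\ K\sigma\Delta m\}.$$

We claim that $\Xi\le\Phi$. If $\sum_jL_j^2\le1$, then $\Delta^2m\le1$, so $K\sigma\Delta m\le K\sigma/\Delta$ and the claim follows.

Suppose instead that $\Phi\le T$, and let $m\ge1$. Both $m_{\mathbf p}$ and $s_{\mathbf p}$ are nonincreasing in $\Delta$. Evaluating the supremum in $\Phi$ at $\min\{\Delta,\sqrt{K\sigma/(Tm)}\}$ gives
$$\Phi\ge\min\{T\Delta m,\sqrt{TK\sigma m}\}.$$
Thus either $T\Delta m\le\Phi$ or $K\sigma\Delta m\le\Phi^2/T\le\Phi$. This proves the claim.

Theorem 2 now gives (ii). Its second assertion, with $r=\sqrt T$ and $B_0=C\lambda^C\Phi$, gives the upper bound in (i). The same argument works with any known upper bound in place of $\Phi$.

The lower bound $\Phi$ in (i) and (iii) is Lemma 3. For the lower bound $\Psi$, fix $\Delta$ and $K$. If $1\le m\le\sqrt T$, apply Lemma 2 with $r\asymp\sqrt T$. If $m>\sqrt T$, then $K\sqrt T\le K\sigma/\Delta$, so the corresponding term of $\Psi$ is at most $\Phi$. ∎

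### 6.5. *Proofs of the corollaries*

*Proof of Corollary 1.* With the stated $r$,
$$sr=(s/s_*)\,T^{\frac{\beta+1}{2\beta+1}}. \tag{12}$$
Let $s\ge s_*$ and $\beta'\in[\beta,\alpha]$. Then $sr\ge T^{(\beta'+1)/(2\beta'+1)}$, so the last term of $\psi_r(s,\beta')$ is at most $\rho(s,\beta')$. The first term is also at most $\rho(s,\beta')$, because $\beta'\le\alpha$. Theorem 3 gives (i).

If $\beta\ge1/4$ and $s\le s_*$, then $s\le T^{1/3}$. In this range, $\rho(s,\beta')=sT^{(\beta'+1)/(2\beta'+1)}$ for every $\beta'\ge1/4$. An algorithm as in (ii) therefore has regret $\lesssim sr$ on $\mathcal F(s,\infty)$. Theorem 1 and (12) give the lower bound, and Theorem 3 shows that it is attained. ∎

*Proof of Corollary 2.* Put $\Delta_1=T^{-\beta/(2\beta+1+q\beta)}$, so that the claimed rate is $T^{(1+q)/2}+T\Delta_1$.

Every profile with $\beta_j=\beta$ and $\sum_jL_j^q\le1$ satisfies the conditions of Theorem 4. For such a profile,
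$$s_{\mathbf p}(\Delta)\le\Delta^{-q},\qquad m_{\mathbf p}(\Delta,K)\le(\Delta K^\beta)^{-q}\,\mathbf 1\{K\le\Delta^{-1/\beta}\}.$$
The first term of $\Phi$ is at most $T^{(1+q)/2}$. For the second term, we must bound
$$\min\{T\Delta^{1-q}K^{-q\beta},\ K\Delta^{-1-q}\},\qquad1\le K\le\Delta^{-1/\beta}.$$

- If $\Delta\le T^{-1/2}$, the first entry is at most $T^{(1+q)/2}$.
- If $\Delta\ge\Delta_1$, the second entry is at most $\Delta_1^{-1/\beta-1-q}=T\Delta_1$.
- In between, the minimum is at most the weighted geometric mean $(T\Delta^2)^{1/(1+q\beta)}\Delta^{-1-q}$. This is a power of $\Delta$, and its values at the two endpoints are $T^{(1+q)/2}$ and $T\Delta_1$.

A single reserve $B_0$ therefore serves all these profiles, which proves the upper bound.

For the lower bound we may assume that $T$ is large, and we apply Lemma 3 to two profiles. The first has $\lfloor T^{q/2}\rfloor$ radii equal to $T^{-1/2}$, and gives $T^{(1+q)/2}$. The second has one radius $2^{-1/q}$ and $\lfloor\Delta_1^{-q}/2\rfloor$ radii equal to $\Delta_1$. With $\Delta=\Delta_1$ and $K=(2^{-1/q}/\Delta_1)^{1/\beta}$, it gives $\Phi\ge cT\Delta_1$. ∎
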